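\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\loss}{\textnormal{\textsc{loss}}}
\newcommand{\CANONICAL}{\textnormal{\textsc{canonical}}}
\newcommand{\JOINT}{\textnormal{\textsc{joint}}}
\newcommand{\PEELING}{\textnormal{\textsc{peeling}}}
\newcommand{\ONESHOT}{\textnormal{\textsc{oneshot}}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\R}{\mathcal{R}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Differentially Private Top-$k$ Ranking\\ via Canonical Loss without Counting}
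\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The canonical Lipschitz mechanism of Shekelyan and Loukides selects an unordered set of $k$ out of $d$ items under differential privacy, penalizing each set by its distance from being optimal. Its sampler depends on a formula for the number of sets with a given loss. We ask whether the mechanism stays tractable for outputs that have no such formula, and obtain three results. First, for ordered top-$k$ lists, the mechanism with its default Gumbel noise can be sampled exactly in expected time $O(d\log d)+\poly(k,\log d)$, although its output probabilities are \#P-hard to compute. Second, on every input it returns a true ranking at least as often as the joint exponential mechanism. Its worst-case loss is $O(k\log(ed/k)/\eps)$, which is optimal and, for $d=O(k)$, smaller than that of the joint and peeling mechanisms by a factor $\Omega(\log k)$. Third, for spanning trees the mechanism cannot be sampled in polynomial time, even approximately, unless $\mathrm{NP}=\mathrm{RP}$.
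\end{abstract}

\section{Introduction}

Let $\vec x\in\mathbb R^d$ hold the scores of items $1,\ldots,d$, where $d\ge2$. The scores are computed from user data and scaled so that one user changes each of them by at most $1$. We want to release an output $y$ from a finite domain $\Y$ that is nearly optimal for $\vec x$, subject to differential privacy (DP).

\begin{definition}[$\eps$-DP]
A mechanism with output $Y\in\Y$ is $\eps$-DP if $\Pr[Y=y\mid\vec x]\le e^{\eps}\Pr[Y=y\mid\vec x\,']$ for all $y$ whenever $\|\vec x-\vec x\,'\|_\infty\le1$.
\end{definition}

\citet{SL} judge an output by how far the scores must move to make it optimal, with ties allowed. Their construction makes sense for any output domain.

\begin{definition}[canonical Lipschitz mechanism]\label{def:canonical}
The canonical loss is
\[
\loss(y\mid\vec x)=\min\{\|\vec x-\vec v\|_\infty : y\text{ is optimal for }\vec v\}.
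\]
Let $F$ be a distribution function for which $\log(1-F)$ is $1$-Lipschitz, and let $X_y\sim F$ be independent for $y\in\Y$. The mechanism reports $\argmax_{y\in\Y}\{X_y-\frac\eps2\loss(y\mid\vec x)\}$.
\end{definition}

The loss is a distance to a fixed set, so it has sensitivity $1$ and the mechanism is $\eps$-DP \citep{SL}. We write $\CANONICAL$ for the version with Gumbel noise. It is an exponential mechanism \citep{MT}:
\[
\Pr[Y=y]=\frac{w(y)}{Z},\qquad w(y)=\exp\big(-\tfrac\eps2\loss(y\mid\vec x)\big),\qquad Z=\sum_{y\in\Y}w(y)\ge1 .
\]

When $\Y$ consists of the $k$-subsets, the outputs fall into $O(dk)$ classes of equal loss whose sizes are binomial coefficients. This is what makes the mechanism efficient. Many applications, however, need the top-$k$ \emph{in order}. For that task, the existing samplers that work directly on sequences \citep{GJMR,WZ} use a different loss, whose classes can again be counted. We ask whether counting is really needed. \emph{Can the canonical mechanism itself be sampled for rankings? Can it be sampled for every problem that a greedy algorithm solves?} The answers are yes and no.

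\begin{center}
\begin{tabular}{lll}
\toprule
Output & Probabilities & Sampling\\
\midrule
$k$-subset \citep{SL} & $\tilde O(dk)$ & $\tilde O(dk)$\\
$k$-ranking & \#P-hard & $O(d\log d)+\poly(k,\log d)$\\
spanning tree & -- & NP-hard, even approximately\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{I. Exact Sampling for Rankings.}
We sample $\CANONICAL$ over rankings exactly, in expected polynomial time (Theorem~\ref{thm:sampler}), so pure $\eps$-DP is preserved. The algorithm never learns the class sizes. It estimates them, but the estimates affect only its running time and have no effect on its output distribution. Exact counting is not an option: a recent result on semiorders \citep{LE} implies that the output probabilities are \#P-hard (Corollary~\ref{cor:sharpP}). The same sampler handles items with unequal or data-dependent sensitivities (Corollary~\ref{cor:intervals}).

\paragraph{II. Canonical vs Joint and Peeling.}
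On every input, $\CANONICAL$ returns a true ranking at least as often as the joint exponential mechanism $\JOINT$ of \citet{GJMR} (Theorem~\ref{thm:dominance}). Although there are $k!$ times more rankings than subsets, the factor $k!$ enters its loss bound only as $4^k$ (Theorem~\ref{thm:utility}). There are also inputs on which $\CANONICAL$ is exactly right with probability tending to $1$, while $\JOINT$, $\PEELING$ and all $\ONESHOT$ Lipschitz mechanisms have loss $\Omega(k\log(k)/\eps)$ (Theorem~\ref{thm:separation}). For $d=O(k)$ this gives:

\begin{center}
\begin{tabular}{ll}
\toprule
Ranking mechanism & Worst-case canonical loss\\
\midrule
$\PEELING$, $\ONESHOT$, $\JOINT$ & $\Omega(k\log(k)/\eps)$\\
$\CANONICAL$ & $O(k/\eps)$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{III. Hardness for Spanning Trees.}
Spanning trees, like $k$-subsets, are the bases of a matroid, and the exponential mechanism that scores a tree by its total weight can be sampled in polynomial time \citep{HT}. With the canonical loss, in contrast, any sampler would find nearly maximum cuts (Theorem~\ref{thm:trees}). This holds for all five noise distributions considered by \citet{SL}.

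\medskip
We use the following conventions.

\begin{center}
\begin{tabular}{p{0.92\textwidth}}
\toprule
$\log$ has base $e$, $[n]=\{1,\ldots,n\}$, and $\tilde O$ suppresses logarithmic factors.\\
$\loss(y)$ abbreviates $\loss(y\mid\vec x)$, and $w(\mathcal A)=\sum_{y\in\mathcal A}w(y)$.\\
In running-time upper bounds, real arithmetic, $\exp$, $\log$, drawing a uniform integer and flipping a coin of a computed bias take unit time.\\
A random bit has \emph{odds} $o$ if it is $1$ with probability $o/(1+o)$.\\
\bottomrule
\end{tabular}
\end{center}

\section{Discrete Selection with Unknown Class Sizes}\label{sec:race}

To sample from a large domain, one picks a class with probability proportional to its total weight and then a uniform member of that class. In our setting the weight of a class will be a known number divided by a product of unknown probabilities, and we can flip a coin with each of these probabilities. The following lemma shows that this is enough, even when the products are exponentially small.

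\begin{lemma}[race without counting]\label{lem:race}
Let $\ell\le2k$ be a power of two and let $a_1,\ldots,a_M>0$ be given. Suppose that for all $c\in[M]$ and $i\in[\ell]$ we can flip a coin with unknown heads probability $\rho_{c,i}\in[1/k,1]$. Then we can draw $c\in[M]$ with probability exactly proportional to
\[
a_c\Big/\prod_{i=1}^{\ell}\rho_{c,i},
\]
using an expected $\poly(M,k)$ flips and operations.
\end{lemma}

\begin{proof}
Fix arbitrary guesses $\hat\rho_{c,i}\in[1/k,1]$. Put $o_{c,i}=\hat\rho_{c,i}/\rho_{c,i}$ and $o_c=\prod_i o_{c,i}$. Let $\theta$ be the known probability vector with $\theta_c\propto a_c/\prod_i\hat\rho_{c,i}$. The target distribution is proportional to $\theta_co_c$. We reach it in four steps, using fresh randomness in every call.
\begin{itemize}
\item[(i.)] \emph{A bit with odds $o_{c,i}$.} Toss a fair coin. On heads, output $1$ with probability $\hat\rho_{c,i}$. On tails, flip the given coin and output $0$ if it shows heads. Repeat until there is an output.
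\item[(ii.)] \emph{A bit with odds $o_c$.} If two independent bits with odds $o$ and $o'$ are redrawn until they agree, their common value has odds $oo'$. Apply this along a balanced binary tree with $\ell$ leaves.
\item[(iii.)] \emph{A bit with odds $\theta_co_c$.} Draw a bit with odds $o_c$. If it is $0$, output $0$. Otherwise output $1$ with probability $\theta_c$. Repeat until there is an output.
\item[(iv.)] \emph{The index.} Draw the bit from (iii.) for every $c$. Repeat until exactly one of the $M$ bits is $1$, and output its index.
\end{itemize}
One round of (iv.) outputs $c$ with probability $\theta_co_c/\prod_{c'}(1+\theta_{c'}o_{c'})$. Thus the output has the target distribution for \emph{every} choice of guesses.

To bound the cost, suppose that for each $c$ every product of a subset of $o_{c,1},\ldots,o_{c,\ell}$ lies in $[1/A,A]$. A round of (i.) stops with probability at least $1/k$. A round of (ii.) at any tree node, or a round of (iii.), stops with probability at least $1/(1+A)$. A round of (iv.) stops with probability at least $A^{-1}/\min\{e^A,(1+A)^M\}$. By Wald's identity the expected cost is $O(T(A))$, where
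\[
T(A)=k\cdot(2+2A)^{\log_2\ell}\cdot(1+A)\cdot M\cdot A\min\{e^A,(1+A)^M\}.
\]
The value $A=k^\ell$ is always valid, and $\log T(k^\ell)$ is polynomially bounded in $M$ and $k$. Moreover, $T(2)=O(Mk\ell^3)$.

We now choose the guesses. Let $\hat\rho_{c,i}$ be the frequency of heads in $\lceil 8k^2\ell^2\log(2M\ell\,T(k^\ell))\rceil$ preliminary flips, clipped to $[1/k,1]$. By Hoeffding's inequality and a union bound, all guesses are within $1/(4k\ell)$ of the truth, except with probability $1/T(k^\ell)$. In that case $|o_{c,i}-1|\le1/(4\ell)$, so $A=2$ is valid. The expected cost after the preliminary flips is therefore $O(T(2)+1)$.
\end{proof}

\section{Canonical Mechanism for Top-$k$ Rankings}\label{sec:rankings}

\subsection{Canonical Loss of a Ranking}

\begin{definition}[ranking]
For $1\le k\le d$, a ranking is a sequence $y=(y_1,\ldots,y_k)$ of distinct items, which we call \emph{listed}. Let $E_i(y)=[d]\setminus\{y_1,\ldots,y_{i-1}\}$. The ranking is optimal for $\vec v$ if $v_{y_i}=\max_{j\in E_i(y)}v_j$ for all $i\in[k]$. A \emph{true ranking} is one that is optimal for $\vec x$.
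\end{definition}

Let $\Y$ be the set of rankings. For a radius $r\ge0$, give item $j$ the interval $[L_j,U_j]=[x_j-r,x_j+r]$. We say that $u$ \emph{beats} $v$, written $u\succ v$, if $L_u>U_v$.

\begin{lemma}[loss of a ranking]\label{lem:loss}
We have $\loss(y)\le r$ if and only if every item that beats a listed item is listed before it. Consequently
\[
\loss(y)=\frac12\max_{i\in[k]}\ \max_{j\in E_i(y)}(x_j-x_{y_i}).
\]
\end{lemma}

\begin{proof}
Suppose $y$ is optimal for a vector $\vec v$ with all $v_j\in[L_j,U_j]$. For $j\in E_i(y)$ we get $L_j\le v_j\le v_{y_i}\le U_{y_i}$, so $j$ does not beat $y_i$. Conversely, suppose that for each $i$ no item of $E_i(y)$ beats $y_i$. Put $v_{y_i}=\max_{j\in E_i(y)}L_j$, which lies in $[L_{y_i},U_{y_i}]$, and put $v_j=L_j$ for unlisted $j$. Then $y$ is optimal for $\vec v$.
\end{proof}

So twice the loss is the largest score difference by which the ranking puts an item ahead of a better one.

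\subsection{Utility Classes}

Fix $r$ and relabel the items so that $L_1\ge\cdots\ge L_d$, which here means $x_1\ge\cdots\ge x_d$. Then $u\succ v$ implies $u<v$. Following the subset classes of \citet{SL}, we group rankings by their best missing item.

\begin{definition}[utility class]
The \emph{head} of a ranking is the largest $h\in\{0,\ldots,k\}$ such that all items of $[h]$ are listed. The class $\R_{h,r}$ consists of the rankings with head $h$ and loss at most $r$. Its \emph{pool} is
\[
B=\{v\ge h+2: U_v\ge L_{h+1}\}\quad\text{if }h<k,\qquad B=\emptyset\quad\text{if }h=k.
\]
For $0\le b\le h$, let $\R^{(b)}_{h,r}$ consist of the members that begin with $1,2,\ldots,b$.
\end{definition}

\begin{lemma}[class structure]\label{lem:structure}
Every item that beats an item of $[h]\cup B$ lies in $[h]$. The class $\R_{h,r}$ consists of the sequences of $k$ distinct items from $[h]\cup B$ that contain $[h]$ and in which no item comes before one that beats it. It is nonempty if and only if $|B|\ge k-h$, and then
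\[
|\R^{(h)}_{h,r}|=\frac{|B|!}{(|B|-k+h)!},\qquad
\frac1k\le\frac{|\R^{(b)}_{h,r}|}{|\R^{(b-1)}_{h,r}|}\le1\quad\text{for }b\in[h].
\]
\end{lemma}

\begin{proof}
If $u\succ v\in[h]$, then $u<v$. If $u\succ v\in B$, then $L_u>U_v\ge L_{h+1}$, so $u\le h$. This proves the first claim.

If $y\in\R_{h,r}$ and $h<k$, then item $h+1$ is unlisted. By Lemma~\ref{lem:loss} it beats no listed item, so all listed items outside $[h]$ lie in $B$. Hence $y$ has the stated form, as it trivially does when $h=k$. Conversely, a sequence of that form has head $h$, and it has loss at most $r$ by the first claim and Lemma~\ref{lem:loss}.

After the prefix $1,\ldots,h$, any $k-h$ distinct pool items may follow in any order. This gives the nonemptiness criterion and the formula. Finally, moving item $b$ forward to position $b$ maps $\R^{(b-1)}_{h,r}$ into $\R^{(b)}_{h,r}$, because only items of $[b-1]$ can beat $b$. This map is at most $k$-to-one.
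\end{proof}

\subsection{Sampling within a Class}

One cannot sample a class by truncating a uniform order on $[h]\cup B$, because this would weight each prefix by its number of completions. We adapt the chain of \citet{BD99} for linear extensions so that it runs on prefixes. The last position exchanges items with the pool, and the position weights peak there.

\begin{lemma}[uniform class member]\label{lem:uniform}
For a nonempty class and $0\le b\le h$, an exactly uniform member of $\R^{(b)}_{h,r}$ can be drawn in expected time $\poly(k,\log d)$, given the sorted scores.
\end{lemma}

\begin{proof}
Let $n=k-b$, and assume $n\ge1$, as otherwise there is one member. Delete the fixed prefix. This leaves the set $\Omega$ of sequences of $n$ distinct items from $H\cup B$, where $H=\{b+1,\ldots,h\}$, that contain $H$ and in which no item comes before one that beats it. By Lemma~\ref{lem:structure}, pool items beat no item of $H\cup B$.

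\emph{The chain.} Let $\omega(p)=p(2n+1-p)$ and $\Lambda=\sum_{p=1}^n\omega(p)\le2n^3$. Note that
\begin{equation}\label{eq:omega}
\omega(0)=0,\qquad\omega(n+1)=\omega(n),\qquad\omega(p)-\omega(p-1)=2(n+1-p).
\end{equation}
From $y\in\Omega$, draw $p\in[n]$ with probability $\omega(p)/\Lambda$, and draw a fair bit. If the bit is $0$, stay. Otherwise:
\begin{itemize}
\item if $p<n$, swap $y_p$ and $y_{p+1}$ unless $y_p\succ y_{p+1}$;
\item if $p=n$, redraw $y_n$ uniformly from $B\setminus\{y_1,\ldots,y_{n-1}\}$ unless $y_n\in H$.
\end{itemize}
A redraw stays in $\Omega$, because all of $H$ is then among the first $n-1$ entries. The transition matrix is symmetric, so the uniform distribution is stationary.

\emph{The metric.} Say that all unlisted items have position $n+1$. Join $y,y'\in\Omega$ by an edge of length $j-i$ if $y'$ arises from $y$ by exchanging two items whose positions are $i<j\le n+1$. Let $D$ be the shortest-path metric. Any $y$ can be sorted by item number with at most $\binom n2$ adjacent swaps, all of which stay in $\Omega$. Two sorted sequences differ only in their trailing pool items. These are unconstrained and can be matched by at most $n$ exchanges. So the diameter is at most $2n^2$.

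\emph{The coupling.} Consider an edge where $y$ has $u$ in position $i$ and $v$ in position $j$, and $y'$ has them exchanged. Let $\tau$ be the transposition of $u$ and $v$. Both copies use the same $p$. They use the same bit, except that the bits are opposite when $p=i=j-1<n$. If both copies redraw and $i<n$, their sets of candidates correspond under $\tau$, and we couple the draws by $\tau$. If $i=n$, the sets are equal and we use the same draw. There are four cases.
\begin{itemize}
\item[(a)] $p\in\{i-1,j\}$ and the bit is $1$. If both copies swap or both redraw, they still differ by $\tau$, along an edge of length at most $j-i+1$. Otherwise at most one copy moves, by distance at most $1$. The new distance is at most $j-i+1$ in either event.
\item[(b)] $p\in\{i,j-1\}$, $p<n$, $j-i\ge2$, and the bit is $1$. The proposed swap involves an item $c$ strictly between positions $i$ and $j$. If $j\le n$, then $c$ occurs on both sides of $u$ and on both sides of $v$ in the two sequences, so it is incomparable with both. If $j=n+1$, then $p=i$ and $u,v\in B$, so neither beats $c$. Both swaps succeed, and the new distance is at most $j-i-1$.
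\item[(c)] $p=i=j-1$. If $p<n$, the copies meet for either value of the bit. If $p=n$, they meet when the bit is $1$.
\item[(d)] In all other cases the copies still differ by $\tau$. The positions of $u$ and $v$ are unchanged, except that a redraw may change $j=n+1$ to $n$. The new distance is at most $j-i$.
\end{itemize}
The expected new distance is therefore at most
\[
j-i+\frac{\omega(i-1)-\omega(i)+\omega(j)-\omega(j-1)}{2\Lambda}=\Big(1-\frac1\Lambda\Big)(j-i),
\]
where the equality uses \eqref{eq:omega}. For $j=n+1$ the cases yield only the first two terms of the numerator, and the other two cancel by \eqref{eq:omega}. Composing the couplings along shortest paths \citep{BD97} contracts the expected distance of every pair by the factor $1-1/\Lambda$. So the distribution $P_t$ after $t$ steps is within total variation distance $2n^2e^{-t/\Lambda}$ of uniform.

\emph{Removing the error.} We use the mixture method of \citet{GLMP}. Start from a fixed sorted sequence and take $t=\lceil2n^3\log(2n^2d^{3k})\rceil$ and $\eta=d^{-2k}$. Since $|\Omega|\le d^k$, we have $P_t(y)\le(1+\eta)/|\Omega|$ for all $y$. Hence the uniform distribution equals $(P_t+\eta Q)/(1+\eta)$ for some distribution $Q$. With probability $1/(1+\eta)$, run the chain for $t$ steps. Otherwise compute $P_t$ and $Q$ by enumeration, in time $t\,d^{2k}\poly(k)$, and sample from $Q$. The pool is an interval of item numbers found by binary search, so a step of the chain takes time $\poly(k)$. The expected total time is $t\cdot\poly(k)$.
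\end{proof}

\subsection{Sampling the Mechanism}

\begin{theorem}[exact sampler]\label{thm:sampler}
For all $\vec x\in\mathbb R^d$, $k\in[d]$ and $\eps>0$, the mechanism $\CANONICAL$ over rankings can be sampled exactly in expected time $O(d\log d)+\poly(k,\log d)$. The bound does not depend on $\vec x$ or $\eps$.
\end{theorem}

\begin{proof}
Sort the scores and let $m=\lceil k\log d\rceil$. We use the following overlapping sets, each with a weight per member:
\begin{itemize}
\item every nonempty class $\R_{h,2g/\eps}$ with integers $0\le h\le k$ and $0\le g<m$, with weight $e^{-g}$;
\item the whole domain $\Y$, with weight $e^{-m}$.
\end{itemize}
There are $M=O(k^2\log d)$ sets. By Lemma~\ref{lem:structure}, the size of a class is the known number $|\R^{(h)}_{h,r}|$ divided by the product of the $h$ ratios $|\R^{(b)}_{h,r}|/|\R^{(b-1)}_{h,r}|\in[1/k,1]$. To flip a coin whose bias is the $b$-th ratio, draw a uniform member of $\R^{(b-1)}_{h,r}$ by Lemma~\ref{lem:uniform} and test whether $y_b=b$. The size of $\Y$ is known.

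After padding with coins of bias $1$, Lemma~\ref{lem:race} selects a set with probability proportional to its weight per member times its size. Draw a uniform member $y$ of that set. All this takes expected time $\poly(k,\log d)$, and it proposes $y$ with probability proportional to
\[
W(y)=e^{-m}+\sum_{g\in\mathbb Z:\ \frac\eps2\loss(y)\le g<m}e^{-g}.
\]
If $\frac\eps2\loss(y)\le m$, then $W(y)$ is a geometric sum whose largest term lies in $[w(y)/e,w(y)]$. Otherwise $W(y)=e^{-m}\ge w(y)$. In both cases
\[
w(y)/e\le W(y)\le2w(y)+e^{-m}.
\]
Accept $y$ with probability $w(y)/(eW(y))$, and otherwise start again. The accepted ranking has probability exactly $w(y)/Z$. Since $|\Y|e^{-m}\le1\le Z$, we have $\sum_yW(y)\le3Z$, so a proposal is accepted with probability at least $1/(3e)$. The best item of $E_i(y)$ lies in $[k]$, so evaluating the loss takes time $\poly(k)$.
\end{proof}

\subsection{Item-Specific Sensitivities}

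The sampler does not need intervals of equal length. Let the scores be arbitrary functions of a dataset $\hat x$. Suppose each item $j$ has bounded closed intervals $I_j(r\mid\hat x)$ for $r\ge0$ that contain $x_j$, grow with $r$, have right-continuous endpoints, and satisfy
\[
I_j(r\mid\hat x)\subseteq I_j(r+1\mid\hat x')\quad\text{whenever $\hat x$ and $\hat x'$ differ in one user.}
\]
One example is $x_j\pm r\Delta_j$ for item-specific sensitivities $\Delta_j$. Another is the convex hull of the values that the score, say a median or a ratio, can take after at most $\lfloor r\rfloor$ user changes. Define the loss of $y$ as the least $r$ for which $y$ is optimal for some vector in $\prod_jI_j(r\mid\hat x)$, and assume that it is finite. By the displayed inclusion it has sensitivity $1$, so the resulting exponential mechanism is $\eps$-DP with respect to one user.

\begin{corollary}[general intervals]\label{cor:intervals}
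This mechanism can be sampled exactly with $O(dk\log d)$ interval evaluations, an expected $O(1)$ loss evaluations, and expected additional time $\tilde O(dk)+\poly(k,\log d)$.
\end{corollary}

\begin{proof}
The first claim of Lemma~\ref{lem:loss}, Lemma~\ref{lem:structure} and the analysis of the chain use only $L_j\le U_j$ and the labeling by lower endpoints. For each of the $m$ radii in Theorem~\ref{thm:sampler}, sort the items once by lower and once by upper endpoints. Each pool is a prefix of the second list with at most $k+1$ items removed, so a step of the chain still takes time $\poly(k)$. The rest of the proof is unchanged.
\end{proof}

\section{Computational Limits}\label{sec:limits}

\subsection{Probabilities of Rankings}

A \emph{semiorder} is a partial order that can be described by real numbers $z_u$, with $u$ above $v$ exactly when $z_u-z_v>1$. Counting the linear extensions of a semiorder is \#P-complete under Turing reductions \citep[Section~7.2]{LE}. For $k=d$, the rankings of loss at most $r$ are such linear extensions. Interpolation then gives the following consequence, proved in Appendix~\ref{app:proofs}.

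\begin{corollary}[probabilities are hard]\label{cor:sharpP}
Fix $\eps>0$ with $e^{-\eps/4}$ rational. It is \#P-hard to compute the probability that $\CANONICAL$ outputs a given true ranking, even for $k=d$ and polynomially bounded integer scores.
\end{corollary}

\subsection{Sampling of Spanning Trees}

Now let the items be the edges of a connected graph and let $\Y$ be its spanning trees. A tree is optimal if its total score is maximal. For $f\notin T$, let $T[f]$ be the path in $T$ between the endpoints of $f$. Then
\begin{equation}\label{eq:treeloss}
\loss(T)=\tfrac12\max\big(\{0\}\cup\{x_f-x_e: f\notin T,\ e\in T[f]\}\big),
\end{equation}
as is known from inverse optimization \citep{SAO}. Indeed, $T$ is optimal exactly when none of these differences is positive. Moving all scores by at most $r$ lowers a difference by at most $2r$, and raising the edges of $T$ while lowering the others achieves this for all differences at once.

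\begin{theorem}[spanning trees are hard]\label{thm:trees}
Fix a rational $\eps>0$ and a distribution $F$ as in Definition~\ref{def:canonical} with $1-F(t)\le Ce^{-t}$ for some $C$ and all $t$. Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm with polynomial expected running time samples the canonical Lipschitz mechanism over spanning trees within total variation distance $1/2$. This holds even for complete graphs with polynomially bounded integer scores.
\end{theorem}

The Gumbel, exponential, Laplace, logistic and half-logistic distributions all qualify with $C=2$.

\begin{proof}
There is a constant $\delta\in(0,1)$ for which it is NP-hard to find a cut of at least $1-\delta$ times the maximum size in a cubic graph \citep{BK}. Let $G=(V,E)$ be cubic, with $n$ vertices and maximum cut size $c^*$. Then $|E|=3n/2$ and $c^*\ge3n/4$. Choose an even constant $K\ge2$ so large that
\begin{equation}\label{eq:K}
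\beta^{3\delta/4}\ge2(2+6K),\qquad\text{where }\beta=(4/3)^{K/2},
\end{equation}
and put $\lambda=3^{3K/2}$. Choose an integer $s=O(n)$ such that $q=e^{-\eps s/4}$ lies in $[e^{-\eps}\lambda^{-n},\lambda^{-n}]$.

\emph{A multigraph.} Its vertices are a root, the vertices of $V$, and $K$ \emph{terminals} for every edge of $G$. Its edges are:
\begin{itemize}
\item a \emph{high} edge, of score $s$, from each terminal to the root;
\item \emph{middle} edges, of score $0$, from each terminal of $uv\in E$ to $u$ and to $v$, and from each $v\in V$ to the root;
\item $\lambda$ parallel \emph{low} edges, of score $-s$, from each $v\in V$ to the root.
\end{itemize}
By \eqref{eq:treeloss}, every tree has weight $w(T)\in\{1,q,q^2\}$. We bound numbers of trees by letting each non-root vertex choose the edge to its parent.

The trees of weight $1$ are the optimal ones. They consist of all high edges and one middle edge at each $v\in V$, so there are $(1+3K)^n$ of them. The number of all trees is at most $3^{3Kn/2}(\lambda+1+3K)^n\le2^n\lambda^{2n}$. Hence the trees of weight $q^2$ have total weight at most $2^n$.

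Call a tree \emph{good} if its weight is not $q^2$. By \eqref{eq:treeloss}, this holds exactly when no terminal has a low edge on its path to the root. For a good tree, let $S\subseteq V$ consist of the vertices with no low edge on their path to the root. A vertex of $V\setminus S$ can be neither a parent nor a child of a terminal, so it is a leaf attached by a low edge. The rest of the tree is an arbitrary spanning tree of high and middle edges on the root, $S$ and the terminals.

Let $A(S)$ be the number of good trees with a given $S$. A terminal of $e\in E$ has $1+|e\cap S|$ possible parent edges, and a vertex of $S$ has $1+3K$. If all vertices of $S$ choose the root, then every choice by the terminals gives a tree. Therefore
\[
A_0(S)\le A(S)\le(1+3K)^nA_0(S),\qquad A_0(S)=\lambda^{n-|S|}\prod_{e\in E}(1+|e\cap S|)^K .
\]
For $j=0,1,2$, the ratio $(1+j)/3^{j/2}$ equals $1$, $\sqrt{4/3}$ and $1$. Also $\sum_e|e\cap S|=3|S|$. Hence
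\[
A_0(S)=\lambda^n\beta^{\cut(S)}.
\]

Let $\mathcal A$ be the set of good trees with $\cut(S)\ge(1-\delta)c^*$. A maximum cut alone gives $w(\mathcal A)\ge e^{-\eps}\beta^{c^*}$. All other trees have total weight at most
\begin{equation}\label{eq:rest}
(1+3K)^n+2^n+2^n(1+3K)^n\beta^{(1-\delta)c^*}\le3(2+6K)^n\beta^{(1-\delta)c^*}.
\end{equation}

\emph{A complete graph.} Split the root into $\lambda+1$ vertices. Attach its high and middle edges to the first of them, and attach the $\lambda$ low edges of each $v$ to the other $\lambda$, one each. The graph is now simple, with $\nu=O(n)$ vertices. Take a polynomially bounded integer $\sigma\ge s+4\nu\log(\nu)/\eps$. Join the copies of the root by a path of edges with score $\sigma$, and add every missing edge as a \emph{filler} with score $-\sigma$.

Trees that contain the path and no filler correspond bijectively to trees of the multigraph, with the same loss. If a tree misses a path edge $f$, then $T[f]$ contains an edge of score at most $s$. If it contains a filler $e$, then $e\in T[f]$ for some non-filler $f\notin T$, since the non-fillers form a connected spanning graph. In either case the loss is at least $(\sigma-s)/2$ and the weight is at most $\nu^{-\nu}$. There are $\nu^{\nu-2}$ trees, so these add at most $1$ to \eqref{eq:rest}. With $\bar w=w(\Y\setminus\mathcal A)$, inequality \eqref{eq:K} now gives
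\[
R:=\frac{w(\mathcal A)}{\bar w}\ge\frac{e^{-\eps}\beta^{\delta c^*}}{4(2+6K)^n}\ge\frac{e^{-\eps}2^n}{4}.
\]
Optimal trees have $S=V$ and lie outside $\mathcal A$, so $\bar w\ge1$.

\emph{The noise.} The noisy value of $T$ is $X_T+\log w(T)$. Put $z=\log(\sqrt R\,\bar w)$. By a union bound, some tree outside $\mathcal A$ has noisy value above $z$ with probability at most $C/\sqrt R$. Let $F(\mu)=1/2$. For large $n$, every tree satisfies $z-\log w(T)\ge\frac12\log R\ge\mu$. By the Lipschitz condition, its noisy value exceeds $z$ with probability at least $\frac12e^{\mu-z}w(T)$. So the probability that no tree of $\mathcal A$ does so is at most $\exp(-\frac12e^\mu\sqrt R)$.

Thus the mechanism outputs a member of $\mathcal A$ with probability $1-o(1)$. A sampler as in the statement, stopped after four times its expected time bound, does so with probability at least $1/4-o(1)$. Reading off $S$ gives a cut of size at least $(1-\delta)c^*$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$.
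\end{proof}

\section{Theoretical Comparison}\label{sec:comparison}

We return to rankings, with $x_1\ge\cdots\ge x_d$, and compare $\CANONICAL$ with three mechanisms.
\begin{itemize}
\item $\JOINT$ \citep{GJMR} selects $y$ with probability proportional to $\exp(-\frac\eps2J(y))$, where $J(y)=\frac12\max_{i\in[k]}(x_i-x_{y_i})$. For vote counts, $\vec x$ is twice the count vector up to a common shift, so this is the calibration used by its authors.
\item $\ONESHOT$ lists the $k$ items with the largest values $\frac{\eps}{2k}x_j+X_j$ in decreasing order. Here the $X_j\sim F$ are independent, for any $F$ as in Definition~\ref{def:canonical}.
\item $\PEELING$ runs $k$ exponential mechanisms with budget $\eps/k$ without replacement. It has the distribution of $\ONESHOT$ with Gumbel noise \citep{DR}.
\end{itemize}

\subsection{Exact Recovery for Canonical vs Joint}

\begin{theorem}[dominance]\label{thm:dominance}
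On every input, $\CANONICAL$ outputs a true ranking with at least the probability that $\JOINT$ does.
\end{theorem}

\begin{proof}
The set $E_i(y)$ contains an item of $[i]$, so $0\le J(y)\le\loss(y)$ by Lemma~\ref{lem:loss}. Thus true rankings have weight $1$ under both mechanisms, and no ranking has more weight under $\CANONICAL$ than under $\JOINT$.
\end{proof}

\subsection{Utility Loss Bounds for Canonical}

The usual bound for the exponential mechanism involves $\log|\Y|=\log\binom dk+\log k!$. We can avoid the second term because the number $N(r)$ of rankings with loss at most $r$ cannot grow suddenly.

\begin{lemma}[slow growth]\label{lem:growth}
For $r>0$ and integers $c\ge1$, we have $N(cr)\le\binom dk(c+1)^kN(r)$.
\end{lemma}

\begin{proof}
Let $y$ list the items $j_1<\cdots<j_k$. Replacing each $j_a$ by $a$ gives a permutation $\bar y$ of $[k]$, and $y$ is determined by $\bar y$ and its set of listed items. We claim that $\loss(\bar y)\le\loss(y)$. It suffices to bound $x_a-x_b$ when $a<b\le k$ and $b$ precedes $a$ in $\bar y$. Note that $x_b\ge x_{j_b}$. If $j_a=a$, then $j_b$ precedes $a$ in $y$, so $x_a-x_b\le x_a-x_{j_b}\le2\loss(y)$. Otherwise some item $j\le a$ is unlisted in $y$, and $x_a-x_b\le x_j-x_{j_b}\le2\loss(y)$. This proves the claim.

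It remains to count the permutations of $[k]$ with loss at most $cr$. Put item $a\in[k]$ into bucket $\lfloor x_a/(2r)\rfloor$, and let $\Pi$ be the product of the factorials of the bucket sizes. Listing the buckets from best to worst, each in any order, shows that $N(r)\ge\Pi$.

Items whose bucket numbers differ by at least $c+1$ have scores more than $2cr$ apart. So in a permutation of loss at most $cr$, distinct buckets with the same residue modulo $c+1$ appear from best to worst without interleaving. Such a permutation is determined by the residue at each position and the order inside each bucket. There are at most $(c+1)^k\Pi$ of them.
\end{proof}

\begin{theorem}[loss bound]\label{thm:utility}
For every input and $\alpha\in(0,1)$, with probability at least $1-\alpha$ the output $Y$ of $\CANONICAL$ satisfies
\[
\loss(Y)\le\frac4\eps\Big(\log\binom dk+k\log4+\log\frac2\alpha\Big).
\]
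\end{theorem}

\begin{proof}
Let $2r$ be the right-hand side, so that $\binom dk4^ke^{-\eps r/2}=\alpha/2$. We have $Z\ge N(r)e^{-\eps r/2}$. For an integer $c\ge3$, Lemma~\ref{lem:growth} and $c+1\le4^{c-2}$ give
\[
\Pr[(c-1)r<\loss(Y)\le cr]\le\frac{N(cr)}{N(r)}e^{-\eps(c-2)r/2}\le\Big(\frac\alpha2\Big)^{c-2}.
\]
The sum over $c\ge3$ is at most $\alpha$.
\end{proof}

For constant $\alpha$ the bound is $O(k\log(ed/k)/\eps)$. A standard packing argument shows that this order is optimal (Lemma~\ref{lem:packing} in Appendix~\ref{app:proofs}).

\subsection{Separation of Canonical from Joint and Peeling}

The other mechanisms do not satisfy such a bound, and one input shows this for all of them.

\begin{theorem}[separation]\label{thm:separation}
For every $\eps>0$, every noise distribution for $\ONESHOT$ and all $d\ge k$, there is an input such that, with probability tending to $1$ as $k\to\infty$,
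\begin{itemize}
\item[(i.)] $\CANONICAL$ outputs the true ranking;
\item[(ii.)] $\JOINT$, $\PEELING$ and $\ONESHOT$ output rankings with loss $\Omega(k\log(k)/\eps)$.
\end{itemize}
\end{theorem}

\begin{proof}
If the scores of items $k+1,\ldots,d$ tend to $-\infty$, all four output distributions converge to those for $d=k$. So assume $d=k$. Let $x_i=-is$ with $s=\frac{4k}\eps\log\frac95$. Both losses are multiples of $s/2$, and a loss of $gs/2$ gives weight $(5/9)^{gk}$.

The condition $J(y)\le gs/2$ says that $y_i\le i+g$ for all $i$. This leaves at most $g+1$ choices at each position. For $g\ge2$ there are thus at most $(g+1)^k\le3^{gk/2}$ such rankings. Since $J\le\loss$, also $N(gs/2)\le3^{gk/2}$.

The last bound holds for $g=1$ too. A ranking with $\loss(y)\le s/2$ inverts only consecutive items, so it begins with $1$ or with $2,1$. Hence $N(s/2)$ obeys the Fibonacci recurrence and is at most $(\frac{1+\sqrt5}2)^k\le3^{k/2}$. With $\zeta=\frac59\sqrt3<1$ we get $Z\le1+\sum_{g\ge1}\zeta^{gk}\to1$, which proves (i.).

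In contrast, exactly $2^{k-1}$ rankings have $J(y)\le s/2$. At each position $i<k$, one chooses either item $i+1$ or the one item of $[i]$ that is still unlisted. Under $\JOINT$, the rankings with $J(y)=s/2$ have total weight $(2^{k-1}-1)(5/9)^k\to\infty$, and all others have total weight at most $1+\sum_{g\ge2}\zeta^{gk}$. So up to total variation distance $o(1)$, $\JOINT$ makes these $k-1$ choices by independent fair coins.

Let $g=\lfloor\frac14\log_2k\rfloor$. If the first option is chosen at positions $i,\ldots,i+g-1$, then item $i+g$ precedes an item of $[i]$, and $\loss(y)\ge gs/2=\Omega(k\log(k)/\eps)$. There are $\lfloor(k-1)/g\rfloor$ disjoint blocks of $g$ positions. In each of them this happens independently with probability $2^{-g}\ge k^{-1/4}$, so it happens somewhere with probability tending to $1$.

For $\ONESHOT$, consecutive scaled scores differ by $\frac{\eps s}{2k}=2\log\frac95<\log4$. Let $F(\mu)=1/2$. Item $i+g$ precedes item $i$ if $X_i\le\mu$ and $X_{i+g}>\mu+g\log4$. By the Lipschitz condition this has probability at least $4^{-g}/4\ge k^{-1/2}/4$. There are at least $\lfloor k/(g+1)\rfloor$ disjoint such pairs, so again $\loss(y)\ge gs/2$ with probability tending to $1$. This includes $\PEELING$.
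\end{proof}

\section{Related Work}

Losses that measure the distance to a dataset on which an output is correct were used by \citet{JS} and studied in general by \citet{AD}. \citet{SL} found the efficient sampler for unordered top-$k$ sets. We take from them the real-valued loss, the grouping by the head, and the idea of comparing with the joint loss, which they did for sets.

For rankings, \citet{GJMR} sample $\JOINT$ in time $\tilde O(dk)$, and \citet{WZ} accelerate it by truncating the loss. Both compute class sizes by product formulas, and both are much faster than our sampler. \citet{GJMR} also consider the loss $\max_i|x_i-x_{y_i}|$, motivated by dataset distance. They prefer $J$ because it has an efficient sampler and because the alternative rewards omitting a good item over listing it late. The canonical loss differs from both. In their example with counts $100,90,\ldots,10$, its score gap is $30$ for $(1,3,4,5,2)$ and $40$ for $(1,3,4,5,6)$, so it penalizes the omission more.

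The rate in Theorem~\ref{thm:utility} is not new as a rate. One can split the budget, select a set as in \citet{SL}, and order it using the $\ell_\infty$ noise of \citet{SU}. The theorem shows that the canonical mechanism attains this rate directly while also dominating $\JOINT$ in exact recovery. Selection of a single item under unequal sensitivities was studied by \citet{RS}.

Our sampler builds on several known tools. For $k=d$ a class is a set of linear extensions, which can be sampled approximately \citep{BD99} and exactly \citep{Huber}. The coupling in Lemma~\ref{lem:uniform} follows \citet{BD99}, and our addition is the treatment of the pool. Writing a count as a product of ratios goes back to \citet{JVV}, and the rare exhaustive correction is due to \citet{GLMP}. Lemma~\ref{lem:race} is a Bernoulli factory \citep{KO}. Its first step is the two-coin algorithm \citep{GLR}, and its aim resembles the Bernoulli race of \citet{DHKN}. \citet{MLNW} construct factories for general rational functions. What we need beyond their existence is a polynomial cost for long products, which the preliminary estimates provide.

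\section{Discussion}

We asked whether the canonical mechanism needs countable classes and whether it is tractable whenever greedy optimization is. Rankings show that counting is not needed: the probabilities are \#P-hard, yet the mechanism can be sampled exactly, and it improves on the countable loss used so far. Spanning trees show that greedy solvability is not enough. That hardness concerns this particular mechanism and does not rule out other private algorithms with small canonical loss.

The sampler is for Gumbel noise. Its polynomial in $k$ has high degree, we have not implemented it, and its running time depends on the data and must not be released. It would be useful to find a sampler that is nearly linear in $k$. Another open case lies between sets and rankings, where the items are to be divided into many unordered tiers of prescribed sizes, such as grades or percentiles. Neither our sampler nor our reduction covers it.

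\appendix
\section{Appendix: Additional Proofs}\label{app:proofs}

\begin{proof}[Proof of Corollary~\ref{cor:sharpP}]
Take a semiorder on $[d]$, described by some real numbers $z_u$. We first find small integer scores for it. For $u\ne v$, impose the difference constraint
\[
x_v-x_u\le-(d+1)\quad\text{if $u$ is above $v$},\qquad x_u-x_v\le d\quad\text{otherwise}.
\]
Consider a simple cycle in the constraint graph with $a$ constraints of the first kind and $b$ of the second. Summing the corresponding inequalities $z_v-z_u<-1$ and $z_u-z_v\le1$ shows that $b>a$ when $a\ge1$, and this is trivial when $a=0$. So the cycle has length $bd-a(d+1)\ge d-a\ge0$. Shortest paths therefore give an integer solution $\vec x\in[-d(d+1),0]^d$ in polynomial time.

Let $k=d$. By Lemma~\ref{lem:loss}, the linear extensions are the rankings with $2\loss(y\mid\vec x)\le d$. Their number is the sum of the first $d+1$ coefficients of the polynomial
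\[
P(t)=\sum_{y\in\Y}t^{2\loss(y\mid\vec x)},
\]
which has degree at most $d(d+1)$. On input $s\vec x$ with $s>0$, a given true ranking has probability $1/P(e^{-\eps s/4})$. These rational values for $s=1,\ldots,d(d+1)+1$ determine $P$ by interpolation.
\end{proof}

The next lemma is an instance of the packing argument of \citet{HaT}.

\begin{lemma}[lower bound]\label{lem:packing}
Let $r$ be a positive integer and $k'=\lceil k/2\rceil$. If an $\eps$-DP ranking mechanism has loss below $r$ with probability at least $1/2$ on every input, then
\[
\eps r+\log2\ge\log\binom d{k'}=\Omega\big(k\log(ed/k)\big).
\]
\end{lemma}

\begin{proof}
For a set $S$ of $k'$ items, give score $r$ to its members and $-r$ to all others. A ranking with loss below $r$ must begin with the items of $S$. This input is $r$ steps of size $1$ from the zero vector. So on the zero vector, the output begins with the items of $S$ with probability at least $e^{-\eps r}/2$. These events are disjoint for different $S$, which gives the inequality. The estimate follows from $\binom d{k'}\ge(d/k')^{k'}$ and $d/k'\ge\max\{3/2,d/k\}$.
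\end{proof}

\end{document}
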